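# Balanced Policy Weights Can Amplify Imputation Error: A Sharp Exponent of 3/4 in a Gaussian Randomized Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy can be evaluated from right censored data by imputing the censored times and averaging with kernel balancing weights. This estimator has been claimed to inherit the mean absolute error rate $r_n$ of the survival model. In this paper we show that it need not, even when every inverse propensity weight is at most two. We study a two-arm randomized trial with one standard normal covariate, any nonconstant logistic policy, and the Gaussian kernel with fixed bandwidth $s$. We prove that in the tails of the covariate the balancing weights concentrate on narrow intervals, and that the largest weight grows polynomially in $n$. If the mean outcomes lie in the kernel space and the mean absolute imputation error is $r_n=n^{-\rho}$, with $0<\rho<8/(12+3s^2)$, then the worst-case evaluation error is $r_n^{3/4}$ up to subpolynomial factors. When $s\le1$ and $\rho<\min\{1/2,(2-s^2)/3\}$, the lower bound holds for a nonrandom survival estimate, so sample splitting does not remove it. Capping the weights restores the bound $r_n+n^{-1/2}$.

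## 1 Introduction

Inverse propensity weights can be very large, and balancing weights are meant to be a stable alternative. Balanced policy evaluation (Kallus, 2018) chooses nonnegative weights that minimize a worst-case mean squared error over a reproducing kernel Hilbert space (RKHS). Leete et al. (2019) extend it to right censored data by replacing each censored time with an estimate of its conditional mean. Their central lemma states that the weights preserve the $L^1$ convergence rate $r_n$ of the survival model. Their evaluation and regret bounds rest on this lemma.

Bounded weights do preserve the mean absolute imputation error. The theory of kernel balancing weights, however, controls their mean square (Kallus, 2018; Wong and Chan, 2018; Hirshberg et al., 2019; Hirshberg and Wager, 2021), which gives only $r_n^{1/2}$. Uniform convergence is known for sieve weights under approximation conditions (Wang and Zubizarreta, 2020), and Athey et al. (2018) impose a cap. We know of no earlier result locating the true rate for kernel weights between $r_n^{1/2}$ and $r_n$.

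Related instabilities are known in approximation theory. Hermite expansions converge in Gaussian $L^p$ for all functions only when $p=2$ (Pollard, 1948), and the eigenfunctions of the Gaussian kernel have diverging higher moments under a Gaussian design (Barzilai and Shamir, 2024). Those results concern linear expansions, whereas the balancing weights are constrained to be nonnegative. Borwein and Lewis (1991) show that nonnegative densities fitted to moments need not converge weakly in $L^1$.

In this article, we determine the exponent for a randomized trial with one normal covariate, a nonconstant logistic policy and a fixed Gaussian kernel. For $0<\rho<8/(12+3s^2)$, the heaviest interval of probability $n^{-\rho}$ receives a share $n^{-3\rho/4+o_p(1)}$ of the total weight. The guarantee $r_n^{1/2}$ can therefore be improved to $r_n^{3/4}$, and no further. In particular, Lemma 1 and Theorem 1 of Leete et al. (2019) are false as stated. The distribution, policy and kernel in our example do not change with $n$.

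Section 2 describes the estimator and its existing guarantees. Section 3 states the results and constructs the censored data example. Section 4 discusses their limits. The analysis of the weights is in the Appendix.

## 2 Methods

### 2.1 Problem Setup and Notation

Let $X$ be a covariate and $A\in\{1,2\}$ a treatment. Let $T=\min(\widetilde T,\tau)$ be the failure time truncated at $\tau$, and let $C$ be a censoring time independent of $\widetilde T$ given $(X,A)$. We observe $n$ independent copies of $(X,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. Write $S(t\mid x,a)$ for the conditional survival function of $\widetilde T$, and $\mu_a(x)=E[T\mid X=x,A=a]$. The target is the sample-average effect of a policy $(\pi_1,\pi_2)$,
$$\mathrm{SAPE}=\frac1n\sum_{i}\sum_a\pi_a(X_i)\mu_a(X_i).$$

**Assumption 1 (Design).** The covariate is standard normal, with density $\phi$. The treatment is a fair coin independent of $X$ and of the potential outcomes. The policy is $\pi_1(x)=1/(1+e^{-b_0-b_1x})$ and $\pi_2=1-\pi_1$, with $b_1\ne0$. The kernel is $K(x,x')=\exp\{-(x-x')^2/s^2\}$, with $s>0$ fixed.

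The inverse propensity weights are then $v_A(X)$, where $v_a=2\pi_a\le2$. Let $\mathcal H$ be the RKHS of $K$, with norm $\|\cdot\|$, and put $K_x=K(\cdot,x)$ and $1_a=1\{A=a\}$. We write $\mathbb P_n$ for the empirical measure and $P$ for the population law, and $P(B)$ means $P(X\in B)$.

### 2.2 Balanced Policy Evaluation with Right Censored Data

Fix $\kappa>0$ and put $\lambda=\kappa/n$. The balanced weights $W^*$ minimize
$$\sum_a\big\|\mathbb P_n[(\pi_a-W1_a)K_X]\big\|^2+\lambda\,\mathbb P_nW^2\qquad\text{subject to } W\ge0,\ \ \mathbb P_nW=1.\tag{1}$$
This is the program of Leete et al. (2019) with their $p=2$, $\gamma_a=1$ and $\Lambda=\kappa I$.

Let $\widetilde Y=E[T\mid X,A,Y,\Delta]$, and let $\widehat Y$ be the same quantity computed from an estimate $\widehat S_n$. The policy is evaluated by $\hat\psi=\mathbb P_n[W^*\widehat Y]$.

As in Kallus (2018), comparison with the feasible weights $v_A/\mathbb P_nv_A$ shows that the minimum of (1) is $O_p(1/n)$. The imbalance is thus $O_p(n^{-1/2})$, and $\mathbb P_nW^{*2}=O_p(1)$. Since $\widetilde Y$ is bounded with conditional mean $\mu_A(X)$, Chebyshev's inequality gives, for $\mu_a\in\mathcal H$,
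$$\hat\psi-\mathrm{SAPE}=\mathbb P_n[W^*(\widehat Y-\widetilde Y)]+O_p(n^{-1/2}).\tag{2}$$

### 2.3 Existing Guarantees

Assumptions 2 and 3 of Leete et al. (2019) are
$$\sup_{t<\tau}E_{X,A}\big|\widehat S_n(t\mid X,A)-S(t\mid X,A)\big|=O_p(r_n),\tag{3}$$
$$E[(1-\Delta_i)(\widehat Y_i-\widetilde Y_i)^2]\le E[(1-\Delta_i)(\widehat Y^{(i)}_i-\widetilde Y_i)^2],\tag{4}$$
where $\widehat Y_i^{(i)}$ is fitted without subject $i$. Their exchangeability, overlap and moment conditions hold under Assumption 1.

Their Lemma 1 asserts that $\mathbb P_n[(1-\Delta)W^*(\widehat Y-T)]=O_p(r_n)$. Their Theorem 1 concludes that $\hat\psi-\mathrm{SAPE}=O_p(r_n+n^{-1/2})$ when $\mu_a\in\mathcal H$. The proof bounds the mean *squared* imputation error by a multiple of $r_n$ and applies the Cauchy–Schwarz inequality, a step that yields $r_n^{1/2}$.

To isolate the effect of the weights, our upper bound assumes the rate for the imputations directly. Our examples satisfy this assumption as well as (3).

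**Assumption 2 (Imputation rate).** $\widehat Y_i\in[0,\tau]$ and $\mathbb P_n|\widehat Y-\widetilde Y|=O_p(r_n)$.

## 3 Theory

Define
$$\theta_s=\frac2{4+s^2},\qquad \rho_s=\frac43\theta_s,\qquad M_n(B)=\mathbb P_n[W^*1\{A=1,X\in B\}].$$
When $s\le1$ we have $\rho_s>1/2$, so the range $\rho<\rho_s$ contains every polynomial rate up to the parametric one.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Fix $0<\theta<\theta_s$ and $\epsilon>0$. With probability tending to one, for all $\delta\in[0,1]^n$,*
$$\mathbb P_n[W^*\delta]\le n^\epsilon\big\{(\mathbb P_n\delta^{4/3})^{3/4}+n^{-\theta}\big\}.$$

*(b) For $0<\rho<\rho_s$,*
$$\sup\{M_n(I):I\text{ an interval},\ P(I)=n^{-\rho}\}=n^{-3\rho/4+o_p(1)}.$$
*Moreover, $\max_iW_i^*\ge n^{\theta_s/3-o_p(1)}$.*

The following informal picture guides the proof. The weights are the positive part of an entire function. Where the covariate density is $\phi$, this function oscillates with amplitude about $1/\phi$ and is negative nearly everywhere. Its positive part consists of parabolic caps of height $\phi^{-1/3}$ and width $\phi^{1/3}$. Such a cap has probability $\phi^{4/3}$ and carries weight $\phi$.

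The heavy interval in Theorem 1 may depend on the sample. For a smaller range of parameters, a heavy set can be named in advance.

**Theorem 2.** *Suppose Assumption 1 holds, $s\le1$, and $0<\rho<\rho_0:=\min\{1/2,(2-s^2)/3\}$. For every $\epsilon>0$ there are nonrandom sets $B_n$ with $P(B_n)\le n^{-\rho}$ such that $M_n(B_n)\ge n^{-3\rho/4-\epsilon}$ with probability tending to one.*

Both theorems are proved in the Appendix. They give matching bounds for policy evaluation.

**Theorem 3.** *Suppose Assumption 1 holds. Let $r_n=n^{-\rho}$ with $0<\rho<\rho_s$, and let $\epsilon>0$.*

*(a) If $\mu_a\in\mathcal H$ and Assumption 2 holds, then $\hat\psi-\mathrm{SAPE}=O_p(r_n^{3/4}n^\epsilon)$.*

*(b) There are a fixed failure and censoring law with $\mu_a\in\mathcal H$, and estimates $\widehat S_n$ satisfying (3) and Assumption 2, such that $\hat\psi-\mathrm{SAPE}\ge r_n^{3/4}n^{-\epsilon}$ with probability tending to one.*

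*(c) If also $s\le1$ and $\rho<\rho_0$, the estimates in (b) can be taken to be nonrandom and to satisfy (4).*

*Proof.* For (a), apply Theorem 1(a) with $\delta=|\widehat Y-\widetilde Y|/\tau$ and $\theta=3\rho/4<1/2$. Then use $\delta^{4/3}\le\delta$ and (2).

For (b), let $q(x)=\frac12\int K(x,u)e^{-|u|}du$. Then $q\in\mathcal H$ and $c_0e^{-|x|}\le q(x)\le1$ for some $c_0>0$. Take $\tau=3$. In both arms, given $X=x$, let $\widetilde T$ equal $0,2,4$ with probabilities $1-q(x),\,q(x)/2,\,q(x)/2$. Independently, let $C$ equal $1$ or $4$ with equal probability. Then $\mu_a=5q/2\in\mathcal H$. A subject is censored with conditional probability $q(X)/2$, and in that case $\widetilde Y=5/2$.

Partition the line into consecutive intervals of probability $n^{-\rho}$, with the last possibly smaller. Let $B_n$ be the one that maximizes $M_n$. By Theorem 1(b), $M_n(B_n)\ge n^{-3\rho/4-o_p(1)}$.

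Set $\widehat S_n=S$, except that $\widehat S_n(t\mid x,1)=q(x)$ for $x\in B_n$ and $2\le t\le3$. Then
$$\widehat Y-\widetilde Y=\tfrac12(1-\Delta)1\{A=1,X\in B_n\}.$$
Condition (3) holds because $P(B_n)\le r_n$. Assumption 2 follows from property (P1) in the Appendix.

Given all $(X_i,A_i)$, the first term on the right of (2) has mean at least $\frac14M_n(B_n)\min_iq(X_i)$ and variance $O_p(1/n)$. Since $\min_iq(X_i)=n^{-o_p(1)}$ and $3\rho/4<1/2$, part (b) follows.

For (c), use the sets of Theorem 2 instead, with $\epsilon/2$ in place of $\epsilon$. For $n\ge n_0$, enlarge $B_n$ by a subset of $[0,1]$ of probability $O(r_n)$ so that $\int_{B_n}q\phi=r_n$. For $n<n_0$, put $B_n=B_{n_0}$. Assumption 2 now follows from Markov's inequality. The left side of (4) equals $\frac1{16}\int_{B_n}q\phi$, which is nonincreasing in $n$. Hence (4) holds, whether deleting a subject leaves $\widehat S_n$ unchanged or replaces it by $\widehat S_{n-1}$. ∎

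Because $\mathbb P_n[W^*(\widetilde Y-T)]=O_p(n^{-1/2})$, part (c) contradicts Lemma 1 of Leete et al. (2019) as well as their Theorem 1. Their appendix adds the condition $\inf_{x,a}S(\tau\mid x,a)>0$, which does not rescue the lemma. Taking $q\equiv1$ meets that condition and leaves our proof unchanged, since constants are balanced exactly.

**Corollary 4.** *Theorem 3 also holds for the doubly robust estimator $\mathbb P_n[\sum_a\pi_a\hat\mu_a+W^*(\widehat Y-\hat\mu_A)]$ whenever $\|\hat\mu_a\|=O_p(1)$.*

*Proof.* This estimator differs from $\hat\psi$ by the imbalance in $\hat\mu$, which is $O_p(n^{-1/2})$. ∎

The repair is elementary. Add the constraint $W\le\overline W$ to (1), for any fixed $\overline W>2$. The comparison weights remain feasible with probability tending to one, so (2) still holds. Under Assumption 2 its first term is then $O_p(r_n)$.

## 4 Discussion

In the design studied here, the balancing weights are polynomially more extreme than the inverse propensity weights they replace. This is invisible in their mean square. It matters when the weights are applied to an estimated outcome whose error is controlled only in mean absolute value.

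Theorem 1(a) identifies the norm in which that error should be measured. For $\rho<\rho_s$, an empirical $L^{4/3}$ rate $n^{-\rho}$ with $\rho<\theta_s$ is preserved up to subpolynomial factors. No $L^p$ norm with $p<4/3$ suffices, because the example has $L^p$ error $O_p(r_n^{1/p})$.

The results have limits. They are asymptotic, and the subpolynomial factors may dominate at practical sample sizes. The survival estimates in Theorem 3 are constructed, and we do not claim that Cox models or forests make such errors. We have not determined the exponent for several covariates, for a bandwidth chosen from the data, or for the regret of policy learning.

## 5 Appendix

Put $L=\log n$. From now on $C$ denotes a constant, and statements are for large $n$. We write $u\lessapprox u'$ for $u\le n^{o(1)}u'$, where the $o(1)$ is nonrandom and uniform over the stated ranges. By reflection we may assume $b_1>0$.

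We use three standard results.

- **The Gaussian RKHS** (Steinwart et al., 2006). The space $\mathcal H$ consists of the entire functions $h$, real on $\mathbb R$, for which
$$\|h\|^2=\frac2{\pi s^2}\iint|h(x+iy)|^2e^{-4y^2/s^2}dx\,dy<\infty.\tag{5}$$
They satisfy $|h(x+iy)|\le\|h\|e^{2y^2/s^2}$.
- **Relative deviations** (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $d_0$, with probability at least $1-1/n$, the empirical and true probabilities of every set are each at most twice the other plus $Cd_0L/n$.
- **The two-constants theorem** (Ransford, 1995). Let $h$ be entire, and consider an upper or lower half-disc of radius $r$ centered at $0$. If $|h|\le m_1$ on its diameter and $|h|\le m_2$ on its arc, then $|h(z)|\le m_1^{1-\omega(z)}m_2^{\omega(z)}$ inside. Here $\omega$ is the harmonic measure of the arc, and $\omega(z)\le C_\xi|\mathrm{Im}\,z|/r$ for $|z|\le\xi r$ and fixed $\xi<1$.

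### 5.1 The Form of the Weights

Let $\mathbb Q$ be either $\mathbb P_n$ or $P$. Let $w$ solve (1) over $L^2(\mathbb Q)$, with $\mathbb Q$ in place of $\mathbb P_n$. The solution exists by strong convexity. Put
$$g_a=\lambda^{-1}\mathbb Q[(\pi_a-w1_a)K_X].$$
The first-order condition says that $w$ is the projection of $g_A(X)$ onto the constraint set. Hence $w=(f_A(X))_+$, where $f_a=g_a+c$ for a constant with $|c|\le1+\max_a\|g_a\|$. If $h_a=\tilde g_a+\tilde c$ with $\tilde g_a\in\mathcal H$, then
$$\lambda\sum_a\langle g_a,\tilde g_a\rangle=\mathbb Q\Big[\sum_a\pi_ah_a-wh_A\Big].\tag{6}$$

By second moments, $\mathbb Q[\pi_aK_X]$ and $\mathbb Q[v_a1_aK_X]$ are within $O_p(n^{-1/2})$ of $P[\pi_aK_X]$ in $\mathcal H$, and $\mathbb Qv_A=1+O_p(n^{-1/2})$. The comparison in Section 2.2 then gives $\|g_a\|+|c|=O_p(\sqrt n)$.

Taking $h=f$ in (6) shows that $\mathbb Q\sum_a\pi_af_a\ge0$. The preceding bounds give $\mathbb Q[v_Af_A]\ge-O_p(1)$. Therefore
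$$\mathbb Q[v_A|f_A|]=2\mathbb Q[v_Aw]-\mathbb Q[v_Af_A]\le4+O_p(1).$$

Fix an arm $a$. Write $f=f_a$, $w=f_+$, $v=v_a$ and $\nu(B)=\mathbb Q(X\in B,A=a)$. The following properties hold for $\mathbb Q=P$. With probability tending to one they also hold for $\mathbb Q=\mathbb P_n$, together with $\max_i|X_i|\le2\sqrt L$, and we work on that event.

- **(P1)** $P(I)/4-L^2/n\le\nu(I)\le P(I)+L^2/n$ for every interval $I$.
- **(P2)** For $h\in\mathcal H$, the integrals $\int hw\,d\nu$, $\int hv\,d\nu$ and $\int h\pi_a\phi\,dx$ differ by at most $Ln^{-1/2}\|h\|$.
- **(P3)** $|f(x+iy)|\le\min\{L\sqrt n\,e^{2y^2/s^2},\ Cn\,e^{y^2/s^2}\}$.
- **(P4)** $\int v|f|\,d\nu\le L$.

The second bound in (P3) holds because $\lambda g_a$ integrates $K$ against a signed measure of total variation at most two. We will also use that, on $|x|\le C\sqrt L$, we have $v\gtrapprox1$ and $\phi$ changes by a factor $n^{o(1)}$ over distances $o(\sqrt L)$.

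**Lemma 1.** *Let $h$ be entire with $|h(x+iy)|\le n^2e^{2y^2/s^2}$, and let $I$ be a unit interval.*

*(i) On $I$, $h$ is within $n^{-2}$ of a polynomial of degree at most $\lceil L\rceil$.*

*(ii) $|h^{(j)}(z)|\le CL^6(\sup_I|h|+n^{-2})$ for $j\le3$ and $\mathrm{dist}(z,I)\le L^{-2}$.*

*(iii) If $\sup_I|h|\ge1/n$, then $|h|\ge\frac12\sup_I|h|$ on a subinterval of length $L^{-7}$.*

*Proof.* Apply Cauchy's estimates on the circle of radius $e^6$ about the midpoint of $I$. The Taylor polynomial $p$ of degree $\lceil L\rceil$ is within $n^{-3}$ of $h$ on the concentric disc of radius two. Its first three derivatives are then within $Cn^{-3}$ of those of $h$ on the disc of radius one. Markov's inequality gives $\sup_I|p^{(j)}|\le(2\lceil L\rceil^2)^j\sup_I|p|$ for all $j$. Expanding about the nearest point of $I$ proves (ii), and (iii) follows from the case $j=1$. ∎

### 5.2 Local Bounds

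Fix $0<\bar\theta<\theta_s$ and put $t_*=\sqrt{2\bar\theta L}$. Choose $0<\alpha<2/s^2$ so that $\eta:=\frac12-\bar\theta(1+\frac1{2\alpha})>0$. Define
$$k_t(z)=e^{-\alpha(z-t)^2+t(z-t)}=e^{t^2/(4\alpha)}\,e^{-\alpha(z-t-t/(2\alpha))^2}.$$
By direct calculation and (5), for $|t|\le t_*$,
$$k_t(x)\phi(x)=\phi(t)e^{-(\alpha+1/2)(x-t)^2},\qquad n^{-1/2}\|k_t\|\le Cn^{-\eta}\phi(t).\tag{7}$$
Parts (ii) and (iii) below use majorants and minorants in the manner of the Chebyshev–Markov–Stieltjes inequalities (Szegő, 1975).

**Lemma 2.** *(i) For all real $x$, $|f(x)|\lessapprox\min\{1/\phi(x),\sqrt n\}$.*

*(ii) For $|t|\le t_*$,*
$$\int k_t(w+v)\,d\nu\le C\phi(t),\qquad\int_{t-1}^{t+1}w\,d\nu\lessapprox\phi(t),\qquad w(t)^3\lessapprox1/\phi(t).$$

*(iii) Let $\ell=L^{-1/3}$. For $a=1$ and $0\le t\le t_*$, $\int_{t-\ell}^{t+\ell}w\,d\nu\gtrapprox\phi(t)$.*

*Proof.* (i) The bound $\sqrt n$ is (P3), and it suffices when $\phi(x)<n^{-0.9}$. Otherwise, apply Lemma 1(iii) to a unit interval containing $x$. By (P1), the resulting subinterval has $\nu$-measure $\gtrapprox\phi(x)$. Now use (P4).

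(ii) The first bound follows from (P2) and (7). The second follows from the first, since $k_t\ge e^{-\alpha-|t|}$ on $[t-1,t+1]$.

For the third, suppose $H=w(t)\ge1$. By (i) and Lemma 1(ii), $|f|$ and $|f''|$ have a common bound $D=n^{o(1)}/\phi(t)$ on $[t-1,t+1]$. On the side of $t$ where $f'(t)(x-t)\ge0$, we have $f\ge H/2$ on an interval of length $\sqrt{H/D}\le1$. This interval has probability $\gtrapprox\phi(t)^{3/2}\gtrapprox n^{-3/4}$, so (P1) applies. The second bound then gives $H\sqrt{H/D}\,\phi(t)\lessapprox\phi(t)$, that is, $H^3\lessapprox D$.

(iii) Let $\chi(u)=(1-u^2)(\sin u/u)^4$. It is entire, satisfies $|\chi(x+iy)|\le Ce^{4|y|}$, and on $\mathbb R$ is at most $1_{[-1,1]}$. Also $\int\chi=2\pi/3-\pi/2>0$.

Put $h(z)=k_t(z)\chi((z-t)/\ell)$. By (5), $\|h\|\le e^{CL^{2/3}}\|k_t\|$. By (7), uniformly in $t$,
$$\int h\pi_1\phi\,dx=\ell\phi(t)\Big\{\pi_1(t)\int\chi+o(1)\Big\}\gtrapprox\phi(t).$$
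The error in (P2) is at most $n^{-\eta+o(1)}\phi(t)$. Finally, $h\le e^{t\ell}1_{[t-\ell,t+\ell]}$. ∎

*Proof of Theorem 1(a).* Take $\bar\theta=\theta$. Summing Lemma 2(ii) over $O(\sqrt L)$ intervals gives $\int_{|x|\le t_*}w^4d\nu\lessapprox1$ in each arm.

The function $k_{t_*}$ is a Gaussian bump with a positive center. Shifting it to the right preserves its norm and decreases its integral against $\phi$. A sum of $O(\sqrt L)$ such shifts is at least $e^{-\alpha}$ on $[t_*,2\sqrt L]$. By (P2), and the same argument on the left, $\int_{|x|>t_*}w\,d\nu\lessapprox n^{-\theta}$. Hölder's inequality on $|x|\le t_*$ completes the proof. ∎

### 5.3 Concentration of the Weights

In this subsection $a=1$. Define the entire function
$$G(z)=\big\{(1+e^{-b_0-b_1z})f(z)-2\big\}\,e^{-z^2/\sqrt L}.$$
On the real line $G=\beta\,(f-v)$ with $\beta>0$, and $|\log\beta|=O(\sqrt L)$ on $|x|\le C\sqrt L$. Since $v>0$, the functions $f-v$ and $f_+-v$ have the same sign. Thus
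$$G\,(w-v)\ge0\quad\text{on }\mathbb R.\tag{8}$$

Take the geometric mean of the two bounds in (P3), with weight $2s^2/\sqrt L$ on the second. Combining this with $b_1|x|\le b_1^2\sqrt L/2+x^2/(2\sqrt L)$ gives
$$|G(z)|\,e^{-2(\mathrm{Im}\,z)^2/s^2}\le\sqrt n\,e^{C\sqrt L}\,e^{-|z|^2/(2\sqrt L)}.\tag{9}$$
In particular, Lemma 1 applies to $G$. The next lemma uses the complex pole of the logistic policy.

**Lemma 3.** *With $I_0=[-L^{1/3},L^{1/3}]$, we have $\int_{I_0}G(w-v)\,d\nu\ge e^{-CL^{2/3}}$.*

*Proof.* At $z_0=(i\pi-b_0)/b_1$ the coefficient of $f$ vanishes, so $|G(z_0)|\ge1$. By (9), $|G|\le n$ on $|z|\le L^{1/3}$. The two-constants theorem, with $\omega(z_0)=O(L^{-1/3})$, gives $\sup_{I_0}|G|\ge e^{-CL^{2/3}}$.

By Lemma 1(iii), a bound of this form holds for $|G|$ throughout a subinterval of $I_0$ of length $L^{-7}$. There $|w-v|\ge\min(|f-v|,v)\ge e^{-CL^{2/3}}$. By (P1), the subinterval has $\nu$-measure at least $e^{-CL^{2/3}}$. Now use (8). ∎

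Fix $0<\theta<\bar\theta$ and put $t=\sqrt{2\theta L}$. We have $|G|\lessapprox n^{\bar\theta}$ on $[-t_*,t_*]$ by Lemma 2(i), and $|G|\le n^C$ on $|z|\le t_*$ by (9). Since $\bar\theta<1/2$, the two-constants theorem provides fixed $\eta',\delta_0>0$ such that
$$|G|\le n^{1/2-\eta'}\ \text{ on }tV,\qquad V=\{\zeta\in\mathbb C:\mathrm{dist}(\zeta,[0,1])<\delta_0\}.\tag{10}$$

The compact set $\{1/(\zeta-1):\zeta\notin V\}\cup\{0\}$ has connected complement and omits $-1$. By Runge's theorem there is a polynomial $Q$, of some degree $d\ge1$, with $Q(-1)=1$ and $|Q|\le1/4$ on that set. Then $U(\zeta)=(\zeta-1)^dQ(1/(\zeta-1))$ is a polynomial, not depending on $n$, with
$$|U(0)|=1,\qquad|U(\zeta)|\le\tfrac14|\zeta-1|^d\quad(\zeta\notin V).\tag{11}$$

Let $m=\lceil L^{3/4}\rceil$ and $N=dm$. Define the nonrandom intervals
$$J_j=[t+(4j-1)\ell,\ t+(4j+1)\ell],\qquad1\le j\le N.$$
They are $2\ell$ apart and lie within $O(L^{5/12})=o(t)$ of $t$. On all of them $\phi=n^{-\theta+o(1)}$.

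The next lemma is the main step. If $G$ were small at a point just above each $J_j$, we could divide $G$ by the corresponding quadratic factors. This would preserve its sign, reduce its norm, and contradict balance. Dividing out zeros is a classical device for orthogonal polynomials (Szegő, 1975).

**Lemma 4.** *Uniformly over $0<y\le1$ and $x_j\in J_j$,*
$$\Gamma:=\max_j|G(x_j+iy)|\gtrapprox y^2n^\theta.$$

*Proof.* Put $z_j=x_j+iy$ and
$$R(z)=U(z/t)^m\,\overline{U(\bar z/t)}^{\,m}\prod_{j=1}^N\frac{t^2}{(z-z_j)(z-\bar z_j)}.$$
Then $R\ge0$ on $\mathbb R$. Since $z_j/t\to1$ uniformly, (11) gives
$$R\ge2^{-m}\ \text{ on }I_0,\qquad|R|\le9^{-m}\ \text{ outside }tV.$$
Since $N\log L=o(L)$, we have $|R|\lessapprox1$ at points of $tV$ whose distance from the poles is at least one. For the same reason, and because the $J_j$ are separated, $|\mathrm{Res}_{z_j}R|\lessapprox1/y$. By (8) and Lemma 3,
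$$\int GR\,(w-v)\,d\nu\ge2^{-m}e^{-CL^{2/3}}\ge3^{-m}.\tag{12}$$

We bound the same integral from above. Define
$$e_j=\frac{G(z_j)\,\mathrm{Res}_{z_j}R}{k_{x_j}(z_j)},\qquad\Pi(z)=\sum_jk_{x_j}(z)\Big\{\frac{e_j}{z-z_j}+\frac{\bar e_j}{z-\bar z_j}\Big\}.$$
Because $|k_{x_j}(z_j)|\ge1$, we have $|e_j|\lessapprox\Gamma/y$. Lemma 2(ii) gives
$$\int|\Pi|\,|w-v|\,d\nu\lessapprox\Gamma y^{-2}n^{-\theta}.\tag{13}$$

The function $F=GR-\Pi$ is entire and real on $\mathbb R$. Let $\Omega\subset tV$ be the set of points at distance less than two from $[t,t+(4N+1)\ell]$. Outside $\Omega$ the poles are at distance at least one, so
$$|F|\le|GR|+2\sum_j|e_j||k_{x_j}|.$$
On $\partial\Omega$ we have $|k_{x_j}|\lessapprox1$. By (10) and the maximum principle, $|F|\lessapprox n^{1/2-\eta'}+\Gamma/y$ on $\Omega$.

Now evaluate (5), using (9) outside $tV$, (10) inside $tV$, and $\|k_{x_j}\|\lessapprox n^{1/2-\theta}$ from (7). We obtain
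$$\|F\|\le9^{-m}\sqrt n\,e^{C\sqrt L}+n^{1/2-\eta'+o(1)}+n^{1/2-\theta+o(1)}\Gamma/y.$$
Since $\sqrt L\ll m\ll L$, property (P2) yields
$$\Big|\int F(w-v)\,d\nu\Big|\le8^{-m}+n^{-\theta+o(1)}\Gamma/y.$$
Together with (12) and (13), this gives $\Gamma y^{-2}n^{-\theta}\gtrapprox3^{-m}-8^{-m}=n^{-o(1)}$. ∎

**Lemma 5.** *Fix $0<\epsilon<\theta/6$. For some $J\in\{J_1,\dots,J_N\}$, the set*
$$Z=\{x\in J:f(x)\ge-n^{\theta/3}\}$$
*is covered by at most $2n^{4\epsilon}$ intervals of total probability at most $n^{-4\theta/3+7\epsilon}$.*

*Proof.* Take $y=n^{-\epsilon}$, and let $x_j$ minimize $|G(x+iy)|$ over $J_j$. By Lemma 4, some $J$ has $|G(x+iy)|\gtrapprox n^{\theta-2\epsilon}$ for every $x\in J$.

By Lemmas 1(ii) and 2(i), $G$ and its first three derivatives are $\lessapprox n^\theta$ within distance $L^{-2}$ of $J$. The second-order Taylor expansion of $G(x+iy)$ about $x$ therefore has remainder $\lessapprox n^{\theta-3\epsilon}$. It follows that
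$$\max\{|G(x)|,|G'(x)|,|G''(x)|\}\ge2n^{\theta-3\epsilon}\qquad(x\in J).$$

Cut $J$ into at most $n^{4\epsilon}$ pieces of length at most $n^{-4\epsilon}$. On each piece, one of $G,G',G''$ has modulus at least $D_0=n^{\theta-3\epsilon}$ throughout. On $Z$, Lemma 2(ii) gives $|f|\lessapprox n^{\theta/3}$, and hence $|G|\le H_0:=n^{\theta/3+\epsilon}<D_0$.

On a piece that meets $Z$, the function $G$ is thus monotone, convex or concave. So $\{|G|\le H_0\}$ meets the piece in at most two intervals. Taking first or second differences shows that each has length at most $4\sqrt{H_0/D_0}=4n^{-\theta/3+2\epsilon}$. Finally, $\phi\le n^{-\theta}$ on $J$. ∎

*Proof of Theorem 1(b).* The upper bound follows from part (a) and (P1).

For the lower bound, take $\theta=3\rho/4$ and $\mathbb Q=\mathbb P_n$. The weights vanish on $J\setminus Z$, so Lemma 2(iii) gives $M_n(Z)\gtrapprox n^{-\theta}$. By Lemma 5, $Z$ is covered by at most $3n^{7\epsilon}$ intervals of probability $n^{-\rho}$. One of them has $M_n(I)\ge n^{-3\rho/4-8\epsilon}$, and $\epsilon$ is arbitrary.

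By (P1), this interval contains a weight of at least $n^{\rho/4-8\epsilon}/2$. Letting $\rho\uparrow\rho_s$ proves the last claim. ∎

### 5.4 Proof of Theorem 2

A superscript $\circ$ marks the solution for $\mathbb Q=P$, and unmarked symbols refer to $\mathbb P_n$. We show that the sample weights concentrate on the set $Z$ of the population solution.

**Step 1: $\sup w^\circ\lessapprox n^{(1+s^2)/6}$.** Write $\lambda g_a^\circ=p_+-p_-$, where $p_+=P[\pi_aK_X]$ and $p_-=P[w^\circ1_aK_X]$. A Gaussian integral gives $p_+\le C\phi^\sigma$, with $\sigma=2/(2+s^2)$.

Suppose $H:=f^\circ_a(x)-(c^\circ)_+\ge1$. Then both $f_a^\circ(x)$ and $g_a^\circ(x)$ are at least $H$. Hence $p_-(x)\le p_+(x)$ and $p_+(x)\ge\lambda$, so $|x|=O(\sqrt L)$.

For $|x'-x|\le1$ and all $u$,
$$|\partial_{x'}^2K(x',u)|\le e^{C\sqrt L}K(x,u)+n^{-2},$$
as one sees by separating $|x-u|\le C'\sqrt L$ from its complement. This inequality and (P3) show that $H$ and $\sup_{[x-1,x+1]}|(f_a^\circ)''|$ have a common bound $D\lessapprox\min\{\sqrt n,\,n\phi(x)^\sigma\}$.

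As in Lemma 2(ii), $f_a^\circ\ge H/2$ on an interval of length $\sqrt{H/D}$ with endpoint $x$. Therefore
$$H^{3/2}D^{-1/2}\phi(x)\lessapprox p_-(x)\le C\phi(x)^\sigma.$$
With $\xi=\phi(x)^{-\sigma}$ and $s\le1$, this gives
$$H^3\lessapprox\xi^{s^2}\min\{\sqrt n,\,n/\xi\}\le n^{(1+s^2)/2}.$$

It remains to bound $c^\circ$ when it is positive. In that case $g_a^\circ\lessapprox n^{(1+s^2)/6}$ and $g_a^\circ\le Cn\phi^\sigma$, so $\int(g_a^\circ)_+dx\lessapprox n^{(1+s^2)/6}$. The constraint $Pw^\circ=1$ gives $\sum_a\int g_a^\circ dx=0$, so the same bound holds for $\int|g_1^\circ|dx$. Finally,
$$c^\circ\le\int_0^1\{(f_1^\circ)_++|g_1^\circ|\}\,dx\le C+\int|g_1^\circ|\,dx.$$

**Step 2: comparison of the solutions.** Let $h_a=f_a-f_a^\circ$. Subtracting the two versions of (6) and dropping $\lambda\sum_a\|g_a-g_a^\circ\|^2\ge0$ gives
$$0\le\mathcal D:=\mathbb P_n[(w-w^\circ)h_A]\le(\mathbb P_n-P)\Big[\sum_a\pi_ah_a-w^\circ h_A\Big].\tag{14}$$

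Using Lemma 1(i), replace each $h_a$ on the right by a function that is a polynomial of degree at most $\lceil L\rceil$ on each unit interval of $[-\lceil2\sqrt L\rceil,\lceil2\sqrt L\rceil]$, and zero elsewhere. By (P3), Step 1 and $P(|X|>2\sqrt L)\le2n^{-2}$, the error is $O(1/n)$.

The two terms in the bracket now lie in nonrandom linear spaces of dimension $O(L^{3/2})$. With probability tending to one, every $u$ in either space satisfies
$$|(\mathbb P_n-P)u|^2\lessapprox Pu^2/n,\qquad Pu^2\lessapprox\mathbb P_nu^2+\|u\|_\infty^2/n.$$
The first bound follows by expanding in an orthonormal basis and using Markov's inequality. The second follows by integrating the relative deviation bound for the sets $\{\pm u>r\}$ over $r$.

For the first term, Lemma 2(i) gives $Pu^2\lessapprox\sup_x\min\{1/\phi(x),n\phi(x)\}\le\sqrt n$. It therefore contributes $\lessapprox n^{-1/4}$.

For the second, put $\bar M=\sup w^\circ\max\{w^\circ,|h_A|\}$, so that $\bar M\lessapprox n^{1/2+(1+s^2)/6}$. Where $w^\circ>0$, the product $(w-w^\circ)h_A$ equals $h_A^2$ or $w^\circ|h_A|$, according to the sign of $f_A$. Hence $(w^\circ h_A)^2\le\bar M(w-w^\circ)h_A$ everywhere, and $|w^\circ h_A|\le\bar M$.

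Thus (14) gives $\mathcal D\lessapprox n^{-1/4}+\sqrt{\bar M\mathcal D/n}+\bar M/n$, which implies
$$\mathcal D\lessapprox n^{-1/4}+n^{(s^2-2)/6}\lessapprox n^{-\rho_0/2}.$$

**Step 3: the heavy set.** Take $\epsilon'>0$ small enough that $\rho+7\epsilon'<\rho_0$, $6\epsilon'<\epsilon$ and $\epsilon'<\rho/8$. Put $\theta=\frac34(\rho+7\epsilon')$, which is less than $3/8<\theta_s$.

Apply Lemma 5 with $\epsilon'$ to the population solution. It gives a nonrandom interval $J$ and a nonrandom set $B_n=Z$ with $P(B_n)\le n^{-\rho}$.

On $J\setminus B_n$ we have $f_1^\circ<-n^{\theta/3}$, so $(w-w^\circ)h_A\ge n^{\theta/3}w$ there in arm 1. Since $(w-w^\circ)h_A\ge0$ everywhere,
$$M_n(J\setminus B_n)\le n^{-\theta/3}\mathcal D\lessapprox n^{-\theta/3-\rho_0/2}.$$
This is polynomially smaller than $n^{-\theta}$, because $4\theta/3<\rho_0$. Lemma 2(iii) gives $M_n(J)\gtrapprox n^{-\theta}$. Therefore $M_n(B_n)\gtrapprox n^{-\theta}$, and $\theta<3\rho/4+\epsilon$. ∎
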